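# $k$-MEDIAN OF AXIS-PARALLEL LINES AND FLATS WITH $O(k\log\log k)$ CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record with one missing entry is an axis-parallel line, and a record with $\Delta$ missing entries is an axis-parallel flat of dimension $\Delta$. For such inputs, $k$-median and $k$-means have no polynomial-time approximation of any factor unless P = NP. Existing guarantees therefore need time exponential in $k$, predicted labels, or a logarithmic factor more centers. We determine, almost exactly, how the number of centers needed in polynomial time grows with $k$. For fixed $\Delta$ and $\varepsilon$, we give a polynomial-time $(1+\varepsilon)$-approximation that opens $O(k\log\log k)$ centers, in any dimension and without predictions. The overhead is nearly linear in $\Delta$. We also show that the double logarithm is inherent. Under the randomized Exponential Time Hypothesis, $k(\log\log k)^{\Omega(1)}$ centers are necessary already for lines. For every $\gamma>0$, $k(\log\log k)^{1-\gamma}$ centers are necessary for some constant $\Delta$. Both lower bounds hold whatever approximation factor is allowed.

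## 1 INTRODUCTION

Center-based clustering summarizes a data set by a few representative points. When the data are points, $k$-median and $k$-means are well understood. Constant factors are achievable with $k$ centers, and a Euclidean $k$-means solution with a constant factor more centers can come arbitrarily close to the optimal cost (Makarychev et al. (2016)).

Much less is known when the data are lines or flats. A line can pass close to two centers that are far apart, so the usual arguments based on the triangle inequality fail. It is NP-hard even to decide whether $k$ points can pierce a set of axis-parallel lines in $\mathbb R^3$ (Fekete et al. (2016)). An efficient algorithm must therefore receive extra information or open extra centers.

The paper *Learning-Augmented Algorithm for $k$-Median of Lines Clustering* (Anonymous) takes the first route. Given labels with error rate $\alpha$ and a stability condition, it states a $(1+O(\alpha))$-approximation whose running time contains a factor $9^d$. One of its two motivating applications is missing data. There the dimension is typically large, but every line is parallel to a coordinate axis. We show that this restriction alone makes the second route very cheap.

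**Table 1:** Results for clustering lines and flats. Here $\Delta$, $\varepsilon$ and $\alpha$ are fixed.

| Input | Centers | Approximation | Time | Reference |
|:--|:-:|:-:|:-:|:--|
| Lines ($k$-means) | $k$ | $1+\varepsilon$ | $f(k,d)\,n\log n$ | Marom & Feldman (2019) |
| $\Delta$ missing ($k$-means) | $k$ | $1+\varepsilon$ | $2^{O(k^2)}nd$ | Cho & Oh (2021) |
| Lines with stable labels | $k$ | $1+O(\alpha)$ | $\tilde O(9^dn)$ | Anonymous |
| $\Delta$ missing | $O(k\log n)$ | $1+\varepsilon$ | polynomial | Lin & Vitter (1992) with Lemma 4 |
| $\Delta$ missing | $O(k\log\log k)$ | $1+\varepsilon$ | polynomial | Theorem 1 |
| One missing | $k(\log\log k)^{a}$ | any | not polynomial | Theorem 2(a) |
| $\Delta(\gamma)$ missing | $k(\log\log k)^{1-\gamma}$ | any | not polynomial | Theorem 2(b) |

**The bicriteria setting.** The input is a set $L$ of $n$ axis-parallel flats in $\mathbb R^d$, each of dimension at most $\Delta$. The algorithm may open more than $k$ centers. Its cost is compared with the optimal cost $\tau$ of $k$ centers.

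### 1.1 MOTIVATION FOR OUR WORK

**Incomplete records.** Gao et al. (2008) proposed modeling incomplete records as axis-parallel flats. A center then both represents its cluster and supplies the absent values. The approximation schemes developed for this model are exponential in $k$, so they do not cover tasks with many clusters, such as deduplication or quantization.

**The price of a missing entry.** For complete Euclidean data, a constant factor more centers suffices. For unstructured costs, a logarithmic factor is needed, as in Set Cover. It is natural to ask where a single missing entry places the problem. We show that it lies strictly between the two.

### 1.2 OUR CONTRIBUTIONS

- We assign each candidate center a short list of *hubs*. All candidates that serve a given flat share a hub, and this hub imputes the flat's missing entries.
- We use the hubs to round the standard linear program with an overhead of $O(\Delta\log(\Delta\log k))$, independent of $n$ and $d$.
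- We embed Label Cover in a hypercube of sublinear dimension and then in a family of axis-parallel flats. This gives nearly matching lower bounds.

**Theorem 1.** *For $k$-median and $k$-means, there is a randomized algorithm that opens*
$$O\big(k\,(\Delta\log(\Delta\log k)+\log(1/\varepsilon))\big)$$
*centers and has cost at most $(1+\varepsilon)\tau$ with probability at least $2/3$. Its expected running time is $(n\Delta)^{O(\Delta)}n^{O(1/\varepsilon^2)}\mathrm{poly}(d)$.*

A point set *pierces* $L$ if it meets every flat of $L$. If $\tau=0$, an algorithm with any finite approximation factor must return a piercing set.

**Theorem 2.** *Assume the randomized Exponential Time Hypothesis, and consider inputs that can be pierced by $k$ points.*

*(a) There is $a>0$ such that, for axis-parallel lines, no randomized polynomial-time algorithm finds a piercing set of size $k(\log\log k)^a$.*

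*(b) For every $\gamma\in(0,1)$ there is $\Delta$ such that, for axis-parallel flats of dimension at most $\Delta$, no such algorithm finds a piercing set of size $k(\log\log k)^{1-\gamma}$.*

The exponent $a$ is small. For lines we can still show, unconditionally, that the loss in our rounding is nearly optimal.

**Theorem 3.** *For infinitely many $k$, there are a finite set of axis-parallel lines and a measure of total mass at most $k$ such that every line has mass at least $1$, but every piercing set has size $\Omega\big(k\log\log k/(\log\log\log k)^3\big)$.*

### 1.3 RELATED WORK

**Clustering lines and flats.** Gao et al. (2008) and Lee & Schulman (2013) studied the center objective. Marom & Feldman (2019) built coresets for lines. Eiben et al. (2021), Cho & Oh (2021) and Braverman et al. (2021) gave approximation schemes for $k$-means with missing entries, all exponential in $k$. In polynomial time, the filtering method of Lin & Vitter (1992) opens $O(k\log n/\varepsilon)$ centers for arbitrary costs. We know of no earlier bound for incomplete data whose overhead is $o(\log k)$ in every dimension.

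**Piercing lines.** For lines of arbitrary direction in the plane, the greedy algorithm has ratio $\Theta(\log n)$ (Dumitrescu & Jiang (2013)). A recent preprint (arXiv:2612.45013) rules out constant factors, and Hoshen & Samotij (2026) show that $\varepsilon$-nets can require $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ points. These results allow unrestricted directions.

**Borrowed techniques.** Our hubs adapt the distance oracle of Thorup & Zwick (2005) to distances that ignore a few coordinates. Sampling and then repairing the few missed sets is the standard route to $\log\log$ bounds for nets (Aronov et al. (2010)). The lower bound follows the Label Cover template of Lund & Yannakakis (1994). It uses birthday collisions in the spirit of Aaronson et al. (2014), and random subsets of a grid as in Balogh & Solymosi (2018). Its analysis uses the conditioning method of Jain et al. (2019) and Kozma & Samotij (2023).

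## 2 PRELIMINARIES

Write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. We assume $4\le k\le n$ in the algorithm, as well as $\Delta\ge1$ and $\varepsilon\in(0,1)$. Arithmetic operations and square roots have unit cost.

For $I\subseteq[d]$, let $\|x\|_{-I}$ be the Euclidean norm of $x$ after deleting the coordinates in $I$. A flat $\ell$ has a set $M_\ell$ of at most $\Delta$ missing coordinates. Its distance to a point $c$ is $\delta(\ell,c)=\|c-p\|_{-M_\ell}$ for any $p\in\ell$.

**Definition 1** (clustering of axis-parallel flats). *Fix a constant $z\ge1$. The cost of $C\subset\mathbb R^d$ is $\sum_{\ell\in L}\delta(\ell,C)^z$, where $\delta(\ell,C)=\min_{c\in C}\delta(\ell,c)$. The least cost of $k$ centers is $\tau$. The cases $z=1,2$ are $k$-median and $k$-means.*

For an integer $s\ge0$, define the *trimmed distance* $d_s(x,y)=\min_{|I|\le s}\|x-y\|_{-I}$. Taking the union of the two deleted sets gives
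$$d_{s+s'}(x,x'')\le d_s(x,x')+d_{s'}(x',x''). \tag{1}$$

Entropy, mutual information and relative entropy are measured in nats. We use two standard facts.

- **(F1)** If each of $N_1,\dots,N_q$ is a sum of independent indicators with mean at most $m$, then $\mathbb E\max_iN_i\le\ln\sum_i\mathbb Ee^{N_i}\le\ln q+2m$.
- **(F2)** (Marton (1986)) Let $P$ be a product distribution on $m$ finite coordinates, and let $Q$ be any distribution on the same space. They have a coupling whose expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(Q\|P)/2}$.

## 3 THE ALGORITHM FOR AXIS-PARALLEL LINES AND FLATS

### 3.1 THE OVERVIEW OF OUR ALGORITHM

We first solve a linear program that spreads $k$ units of mass over candidate centers. Every flat then has constant mass nearby. Sampling at rate $\lambda$ misses a given flat with probability $e^{-\Omega(\lambda)}$, so a union bound over all flats would require $\lambda\approx\log n$.

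We replace the flats by only $k(\Delta\log k)^{O(\Delta)}$ sets, called *cores*. Each core has constant mass, and each flat is served by every point of some core. Sampling at rate $O(\Delta\log(\Delta\log k))$ then misses only $O(k)$ cores, and we open a point in each of them. This gives a polylogarithmic approximation. A second sample improves the factor to $1+\varepsilon$.

---

**Algorithm 1** Hub Rounding

**Input:** flats $L$, an integer $k$, and $\varepsilon$. **Output:** a set of centers.

1. Build the candidates $X$ (Lemma 4) and solve the linear program (2).
2. Compute the hubs of every candidate (Lemma 7).
3. Build the items (Definition 2) and the cores (Definition 3).
4. Sample $O(k\Delta\log(\Delta\log k))$ items, and add one item from every missed core.
5. Sample $O(k\log(\varepsilon^{-1}\log k))$ further candidates from the fractional solution.
6. Repeat step 5 $O(1/\varepsilon)$ times. Return the points of step 4 with the best such sample.

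---

**Lemma 4.** *In time $(n\Delta)^{O(\Delta)}n^{O(1/\varepsilon^2)}\mathrm{poly}(d)$ one can compute a set $X\subset\mathbb R^d$ that contains at most $k$ centers of cost at most $(1+\varepsilon)^z\tau$ (see Appendix A.1 for the proof).*

The main step is the following rounding theorem.

**Theorem 5.** *Let $\mu$ be a measure of total mass $\kappa\ge4$ on a finite set $X\subset\mathbb R^d$. Suppose that every $\ell\in L$ has a radius $\rho_\ell\ge0$ for which*
$$S_\ell=\{c\in X:\delta(\ell,c)\le\rho_\ell\}$$
*has mass at least $1$. Then one can find $O(\kappa\Delta\log(\Delta\log\kappa))$ points such that every $\ell$ is within distance $O(\log\kappa)\rho_\ell$ of one of them. The expected time is $(\Delta\log\kappa)^{O(\Delta)}\mathrm{poly}(|X|,\kappa,d)$.*

### 3.2 HUBS AND IMPUTATION

**Lemma 6.** *Consider finitely many weighted points of total weight $m\ge\eta>0$, and fix $s\ge0$. Let $r(c)$ be the least radius for which the closed $d_s$-ball around $c$ has weight at least $\eta$. One can select at most $m/\eta$ of the points so that every $c$ has a selected point $y$ with $d_{2s}(c,y)\le2r(c)$.*

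*Proof.* Regard balls as subsets of the given points. Scan the points by increasing $r(c)$, and select a point if its ball is disjoint from all previously selected balls. At most $m/\eta$ points are selected. The ball of an unselected point meets a selected ball of no larger radius, and (1) applies. $\square$

Set
$$t=\lceil\log\kappa\rceil+2,\qquad b=\lceil\log(4\kappa t)\rceil,\qquad w=(5t+2)\Delta,\qquad W=2wtb.$$

**Lemma 7.** *One can compute lists $H(c)\subseteq X$ of size at most $tb$ with the following property. For every $\ell\in L$ there is a point $h_\ell$ such that all $c\in S_\ell$ satisfy*
$$h_\ell\in H(c)\qquad\text{and}\qquad d_w(c,h_\ell)\le(10t+4)\rho_\ell.$$

*Proof.* Apply Lemma 6 to $\mu$ with $s=\Delta$ and $\eta=1$. Let $A_0$ be the selected set, so $|A_0|\le\kappa$, and let $y(c)$ be the point assigned to $c$. Form $A_{i+1}$ by keeping each point of $A_i$ independently with probability $1/2$.

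For $y\in A_0$ and $0\le i<t$, the *level-$i$ hubs* of $y$ are its $b$ nearest points of $A_i$ under $d_{5\Delta(i+1)}$, or all of $A_i$ if $|A_i|<b$. We require two conditions:

- $A_t=\emptyset$.
- Whenever $|A_i|\ge b$, every $y\in A_0$ has a level-$i$ hub in $A_{i+1}$.

They fail with probability at most $\kappa2^{-t}+\kappa t2^{-b}\le1/2$, so we resample until both hold. Let $H(c)$ consist of the hubs of $y(c)$ at all levels.

Fix $\ell$ and write $\rho=\rho_\ell$. Any two points of $S_\ell$ are at $d_\Delta$-distance at most $2\rho$. Since $\mu(S_\ell)\ge1$, every $c\in S_\ell$ has $r(c)\le2\rho$, and hence $d_{2\Delta}(c,y(c))\le4\rho$. By (1), the set $Y=y(S_\ell)$ has $d_{5\Delta}$-diameter at most $10\rho$.

Let $i$ be the largest index for which some $y\in Y$ and $h\in A_i$ satisfy $d_{5\Delta i}(y,h)\le10i\rho$. The index $0$ qualifies, and $i<t$. By (1),
$$d_{5\Delta(i+1)}(y',h)\le10(i+1)\rho\qquad\text{for all }y'\in Y.$$
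Suppose $h$ is not a level-$i$ hub of some $y'\in Y$. Then $y'$ has $b$ level-$i$ hubs within this distance, and one of them lies in $A_{i+1}$. This contradicts the choice of $i$. Thus $h_\ell=h$ belongs to $H(c)$ for all $c\in S_\ell$. One more use of (1) gives the distance bound. $\square$

Let $T(c,h)$ be a set of $\min(w,d)$ coordinates on which $|c_j-h_j|$ is largest. We enlarge the fractional solution by letting a candidate copy some of these coordinates from a hub.

**Definition 2** (items). *Each $c\in X$ gives an item located at $c$, with weight $\mu(c)$ and replaced set $\emptyset$. It also gives an item for every $h\in H(c)$ and every nonempty $E\subseteq T(c,h)$ with $|E|\le\Delta$. This item has weight $\mu(c)W^{-|E|}$ and replaced set $E$. Its location agrees with $h$ on $E$ and with $c$ elsewhere.*

The total weight of the items is at most
$$\kappa\big(1+tb((1+1/W)^w-1)\big)\le\kappa(1+2tbw/W)=2\kappa.$$
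Apply Lemma 6 to the items with $s=0$ and $\eta=W^{-\Delta}$. This gives a set $\mathcal O$ of at most $2\kappa W^\Delta$ *base points*.

For a flat $\ell$, put $\sigma_\ell=(10t+5)\rho_\ell$. For $c\in S_\ell$, put $E_\ell(c)=M_\ell\cap T(c,h_\ell)$. For $I\subseteq M_\ell$, let $c^I$ be the item obtained from $c$ and $h_\ell$ with replaced set $E_\ell(c)\setminus I$. If this set is empty, $c^I$ is the original item at $c$.

**Lemma 8.** *Every $\ell\in L$ has a base point $o$ such that $\delta(\ell,o)\le5\sigma_\ell$ and $\|c^I-o\|_{-I}\le6\sigma_\ell$ for all $c\in S_\ell$ and $I\subseteq M_\ell$.*

*Proof.* Let $q$ be the point of $\ell$ that agrees with $h_\ell$ on $M_\ell$. Consider $c^I-q$ outside $I$.

- Outside $M_\ell$, it has norm at most $\rho_\ell$.
- On $E_\ell(c)\setminus I$, it is zero.
- The remaining coordinates lie outside $T(c,h_\ell)$. There it equals $c-h_\ell$, and has norm at most $(10t+4)\rho_\ell$ by Lemma 7.

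Hence $\|c^I-q\|_{-I}\le\sigma_\ell$. In particular, the items $c^\emptyset$ lie within Euclidean distance $\sigma_\ell$ of $q$ and have total weight at least $W^{-\Delta}$. Each of them has radius at most $2\sigma_\ell$ in Lemma 6. So some base point $o$ satisfies $\|o-q\|\le5\sigma_\ell$, and both claims follow. $\square$

### 3.3 A SMALL FAMILY OF CORES

A base point may be shared by flats with $d^{\Omega(\Delta)}$ different missing sets. The next construction shows that few of these sets matter.

**Definition 3** (cores). *Fix $o\in\mathcal O$. For $I\subseteq[d]$, let $\theta(I)$ be the least $\theta$ such that the items $x$ with $\|x-o\|_{-I}\le\theta$ have weight at least $1/2$. Call an item interior for $I$ if $\|x-o\|_{-I}<\theta(I)$.*

*Build a tree with root $\emptyset$. A node $I$ has a child $I\cup E$ whenever $E$ is nonempty and disjoint from $I$, $|I\cup E|\le\Delta$, and the interior items with replaced set $E$ have weight at least $\frac12(2\Delta W)^{-|E|}$. The core of a node $I$ is the set of items $x$ with $\|x-o\|_{-I}\le\theta(I)$.*

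**Lemma 9.** *There are at most $4\kappa(4\Delta W^2)^\Delta$ cores. Every $\ell\in L$ has a core all of whose items are within distance $11\sigma_\ell$ of $\ell$.*

*Proof.* The interior items of a node weigh less than $1/2$. So the node has at most $(2\Delta W)^j$ children with $|E|=j$. An integer $i$ has at most $2^i$ compositions, so a tree has at most $(4\Delta W)^i$ nodes of size $i$. It therefore has at most $2(4\Delta W)^\Delta$ nodes. Multiplying by $|\mathcal O|$ proves the first claim.

Fix $\ell$ and its base point $o$ from Lemma 8. In the tree of $o$, take a largest node $I\subseteq M_\ell$. We claim that $\theta(I)\le6\sigma_\ell$.

Otherwise all items $c^I$ with $c\in S_\ell$ are interior. The candidates with $E_\ell(c)\setminus I=\emptyset$ keep their full weight, so they have mass less than $1/2$. The other candidates of $S_\ell$ have mass more than $1/2$. Moreover,
$$\sum_{\emptyset\ne E\subseteq M_\ell\setminus I}(2\Delta)^{-|E|}\le e^{1/2}-1<1.$$
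Hence some nonempty $E\subseteq M_\ell\setminus I$ satisfies
$$\mu\{c\in S_\ell:E_\ell(c)\setminus I=E\}\ge\tfrac12(2\Delta)^{-|E|}.$$
The corresponding items weigh at least $\frac12(2\Delta W)^{-|E|}$. Thus $I\cup E\subseteq M_\ell$ is a child of $I$, a contradiction.

Every item $x$ in the core of $I$ now satisfies $\delta(\ell,x)\le\|x-o\|_{-I}+\delta(\ell,o)\le11\sigma_\ell$. $\square$

*Proof of Theorem 5.* Draw $\lceil4\kappa\Delta\ln(4\Delta W^2)\rceil$ items independently, with probabilities proportional to their weights. One draw hits a given core with probability at least $1/(4\kappa)$. By Lemma 9, the expected number of missed cores is at most $4\kappa$. Resample until at most $8\kappa$ are missed, and add one item from each of them. Every flat is then within $11\sigma_\ell=O(\log\kappa)\rho_\ell$ of a chosen point. Since $W=O(\Delta\log^3\kappa)$, the bounds on size and time follow. $\square$

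### 3.4 EXTENSION TO A $(1+\varepsilon)$-APPROXIMATION

*Proof of Theorem 1.* With $X$ from Lemma 4, solve
$$\min\sum_{\ell\in L}\sum_{c\in X}x_{\ell c}\,\delta(\ell,c)^z\quad\text{subject to}\quad\sum_cx_{\ell c}=1,\quad0\le x_{\ell c}\le y_c,\quad\sum_cy_c=k.\tag{2}$$
The constraint matrix has entries in $\{0,\pm1\}$, so this takes strongly polynomial time (Tardos (1986)). Let $\phi_\ell=\sum_cx_{\ell c}\delta(\ell,c)^z$. Then $\sum_\ell\phi_\ell\le(1+\varepsilon)^z\tau$.

By Markov's inequality, Theorem 5 applies with $\mu=2y$ and $\rho_\ell=(2\phi_\ell)^{1/z}$. It returns $O(k\Delta\log(\Delta\log k))$ points that serve each $\ell$ at cost at most $A\phi_\ell$, where $2\le A=O(\log^zk)$.

Put $\lambda=\ln(A/\varepsilon)$, and add $\lceil\lambda k\rceil$ independent draws from the distribution $y/k$. Let $F_\ell(u)=\sum_{c:\delta(\ell,c)^z\le u}x_{\ell c}\in[0,1]$. The probability that no draw serves $\ell$ at cost at most $u$ is at most
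$$e^{-\lambda F_\ell(u)}\le1-F_\ell(u)+e^{-\lambda},$$
where the inequality follows from convexity. The expected cost of $\ell$ is therefore at most
$$\int_0^{A\phi_\ell}\big(1-F_\ell(u)+e^{-\lambda}\big)\,du\le(1+\varepsilon)\phi_\ell.$$
With probability at least $\varepsilon/3$, the total cost is at most $(1+2\varepsilon)\sum_\ell\phi_\ell$. Taking the best of $O(1/\varepsilon)$ trials and rescaling $\varepsilon$ completes the proof. $\square$

## 4 LOWER BOUNDS

### 4.1 THE OVERVIEW OF THE REDUCTION

Notation introduced in this section is independent of Section 3, and $\Delta$ is a constant.

A *game* $G$ is a bipartite multigraph $(U,V,E)$ with an alphabet $\Sigma$, $|\Sigma|\ge3$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $f$ satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$. The largest fraction of edges that a labeling satisfies is $\mathrm{val}(G)$.

The randomized Exponential Time Hypothesis, together with the sparsification lemma (Impagliazzo et al. (2001)), rules out bounded-error algorithms for 3SAT with $n_0$ clauses that run in time $2^{o(n_0)}$.

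**Theorem 10.** *(a) (Moshkovitz & Raz (2010); Dinur & Harsha (2013)) There are constants $\beta\in(0,1)$ and $c$ such that the following holds for all sufficiently small $s\ge(\log n_0)^{-O(1)}$. A 3SAT formula with $n_0$ clauses reduces, in time $\mathrm{poly}(n_0,|\Sigma|)$, to a game with at most $n_02^{O(\log^\beta n_0)}$ edges and $\log|\Sigma|\le s^{-c}$. Its value is $1$ if the formula is satisfiable, and at most $s$ otherwise.*

*(b) (Corollary 1.3 of Dinur & Steurer (2014)) If $\mathrm{val}(G)\le s$, then the $j$-fold parallel repetition of $G$ has value at most $(4s)^{j/4}$.*

**Definition 4** (placed game). *A game is $(D,\Delta,\Gamma)$-placed if every vertex has a position in $\{0,1\}^D$ and the following hold. The endpoints of each edge differ in at least one and at most $\Delta$ coordinates. Each point of $\{0,1\}^D$ lies in the subcubes spanned by at most $\Gamma$ edges. Several vertices may share a position.*

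We first place a game in a hypercube, and then turn a placed game into flats. The output has size exponential in $D$, so we need $D=o(n_0)$. For $\Delta=1$ this is possible because $K$-fold collisions among $N$ values already appear after about $N^{1-1/K}$ samples.

### 4.2 PLACING A GAME IN THE HYPERCUBE

Addition in $\{0,1\}^D$ is modulo $2$. A set is *Sidon* if distinct two-element subsets have distinct sums. The unit vectors are an example.

**Lemma 11.** *Let $G$ have $N$ edges, with $N$ sufficiently large. Let $K\ge2$, and suppose that $K$ and $\ln|\Sigma|$ are at most $(\log N)^{O(1)}$. Let $S\subset\{0,1\}^D$ be a Sidon set of $Kh$ nonzero vectors of weight at most $\Delta$, with $2^D\ge|S|^3$. Assume one of the following:*

*(i) $\Delta=1$ and $2N^{1-1/(2K)}\le h\le N$;*

*(ii) $h=KN$.*

*In time $2^{O(D)}\mathrm{poly}(|\Sigma|)$ one can sample a $(D,\Delta,\Gamma)$-placed game $G'$, with $\Gamma=(K\ln|\Sigma|)^{O(1)}$, whose maps are among those of $G$. With probability at least $0.95$, $G'$ has an edge and the following hold:*

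- *if $\mathrm{val}(G)=1$, then $\mathrm{val}(G')=1$;*
- *if $\mathrm{val}(G)\le s:=1/(1600K^5)$, then $\mathrm{val}(G')\le2/K$.*

*Proof.* Let $X=\{0,1\}^D$, and split $S$ into groups $S_1,\dots,S_K$ of size $h$. Set
$$J=\lceil s^{-4}\ln|\Sigma|\rceil,\qquad\Lambda=\lceil s^{-1}J\ln|\Sigma|\rceil,\qquad\lambda=1-(1-1/N)^h,\qquad\zeta=\frac{\Lambda}{N\lambda^K}.$$
We have $\lambda\ge h/(h+N)$, so $h/(N\lambda)\le2K$. Also $\lambda^K\ge N^{-1/2}$ in case (i), and $\lambda^K\ge1/e$ in case (ii). In both cases $\zeta\le1$ and $h^2/(JN)\ge\ln N$.

**Construction.** Each $x\in X$ independently draws the left endpoint $u(x)$ of a uniform edge of $G$. For each $y\in x+S$, it then independently draws a uniform edge $e(x,y)$ at $u(x)$. It also draws a *tag* $t(x,y)$, which is a uniform edge with the same right endpoint as $e(x,y)$. Every tag is uniform on $E$. Let $\xi_x$ denote all choices of $x$.

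Independently, each pair $(y,t)\in X\times E$ is *open* with probability $\zeta$. Let $\chi_y$ denote the coins at $y$.

An open pair $(y,t)$ is a *star* with center $y$ if, for every $i\in[K]$, some $x\in y+S_i$ has $t(x,y)=t$. The first such $x$, in a fixed order, is its $i$-th *leaf*. Each pair is a star with probability $\zeta\lambda^K=\Lambda/N$.

The left vertices of $G'$ are the points of $X$. Its right vertices are the stars, placed at their centers. A star $(y,t)$ is joined to each of its leaves $x$ with the map $\pi_{e(x,y)}$. If $G$ is satisfiable, label $x$ as $u(x)$ and label $(y,t)$ as the right endpoint of $t$. This satisfies $G'$.

**Second moments.** For $g\in S_i$, the point $x$ can be a leaf of a star centered at $y=x+g$ only if $(y,t(x,y))$ is open and this tag occurs at $y$ in every other group. Given $\xi_x$, this event has probability $\zeta\lambda^{K-1}$. These events are independent over $g\in S_i$, because the points $x+g+g'$ with $g'\in S\setminus S_i$ are distinct. Their sum has mean at most $2K\Lambda$, and thus $L^2$-norm at most $4K\Lambda$. Summing over $i$, the number of stars with leaf $x$ has $L^2$-norm at most $4K^2\Lambda$.

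At a fixed center, two given tags both occur in a group with probability at most $\lambda^2$. So the star indicators there are pairwise nonpositively correlated, and their sum has $L^2$-norm at most $2\Lambda$.

**Congestion.** The *load* of a position is the number of stars with an edge whose subcube contains that position. Its $L^2$-norm is at most $\Lambda_1=6\cdot2^\Delta K^2\Lambda$. In case (i), this follows from the two bounds above. In case (ii), at most $2^\Delta Kh$ pairs $(x,y)$ span a subcube containing the position. Given the tags, the load is then a sum of independent indicators with mean at most $\zeta2^\Delta Kh\le e2^\Delta K^2\Lambda$.

Delete every star that contributes to a load above $400\Lambda_1^2/\Lambda$. The remaining game is placed with $\Gamma=400K\Lambda_1^2/\Lambda$. The expected number of deleted stars is at most $\Lambda|X|/400$.

Before deletion, the number of stars has mean $\Lambda|X|$. Its variance is at most $4\Lambda^2|S|^2|X|$, since the counts at $y$ and $y'$ are independent unless $y+y'\in S+S$. By the inequalities of Markov and Chebyshev, at least $\Lambda|X|/2$ stars remain with probability $0.99-o(1)$.

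**Soundness.** Suppose $\mathrm{val}(G)\le s$. Under a labeling of $X$, two leaves of a star *agree* if their maps send their labels to the same value. We claim that, before deletion,
$$\mathbb E\max_{f:X\to\Sigma}\#\{\text{stars whose first two leaves agree}\}\le32K^2s\Lambda|X|.\tag{3}$$

Let $f$ attain the maximum. Independently, color $X$ uniformly with $J$ colors. In expectation, at most $K\Lambda|X|/J$ stars have another leaf of the same color as their first leaf. Now fix a color class $A$, and consider the stars whose first leaf is their only leaf in $A$.

Condition on the coloring and on $(\xi_x)_{x\in A}$. The remaining variables $\xi_x$ ($x\notin A$) and $\chi_y$ are independent, and there are at most $2|X|$ of them. Their mutual information with $f|_A$ is at most $|A|\ln|\Sigma|$. Apply (F2) for each value of $f|_A$. This gives copies $\xi'_x,\chi'_y$ that have the original product law and are independent of $f|_A$. Averaged over the conditioning, the number of changed variables is at most
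$$|X|\sqrt{\ln|\Sigma|/J}\le s^2|X|.$$

Requiring the first leaf to lie in $A$ divides each probability in the second-moment computation by $J$. Since $\Lambda\ge J$, the number of our stars with a given center, or a given leaf outside $A$, has $L^2$-norm at most $4K^2\Lambda/J$. By Cauchy–Schwarz, the expected number of our stars with a changed center or leaf variable is at most
$$\sqrt{s^2|X|}\cdot\sqrt{2|X|}\cdot4K^2\Lambda/J\le6K^2s\Lambda|X|/J.\tag{4}$$

We count the other agreeing stars using the primed variables. For $x\notin A$ and $a\in\Sigma$, let $N_x(a)$ count the $g\in S_2$ for which $y=x+g$ and $t=t'(x,y)$ satisfy all of the following:

- $(y,t)$ is open;
- for every $i\ge3$, the tag $t$ occurs at $y$ from a point of $(y+S_i)\setminus A$;
- some $x_1\in A\cap(y+S_1)$ has $t(x_1,y)=t$ and $\pi_{e(x_1,y)}(f(x_1))=\pi_{e'(x,y)}(a)$.

There are at most $\sum_{x\notin A}\max_aN_x(a)$ unchanged agreeing stars.

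Fix $x$. For $g\in S_2$ and $g_1\in S_1$, write $y=x+g$ and $x_1=y+g_1$. Whenever $x_1\in A$, put the label $\pi_{e(x_1,y)}(f(x_1))$ into a multiset $\mathcal M_t$, where $t=t(x_1,y)$. The $h^2$ points $x_1$ are distinct, so each $|\mathcal M_t|$ is unconditionally binomial with mean $h^2/(JN)$. By (F1), $m^*=\max_t|\mathcal M_t|$ satisfies $\mathbb Em^*\le3h^2/(JN)$.

If $m^*=0$, then all $N_x(a)$ vanish. Otherwise pad every multiset to size $m^*$. Label each $v\in V$ by choosing a uniform edge $t$ at $v$ and a uniform element of $\mathcal M_t$. Let $q(u,a)$ be the expected fraction of edges at $u$ satisfied when $u$ has label $a$. This random labeling is independent of $u'(x)$, so
$$\mathbb E_{u'(x)}\max_aq(u'(x),a)\le\mathrm{val}(G)\le s.$$
Given also $f|_A$ and $u'(x)$, the Sidon property makes $N_x(a)$ a sum of independent indicators. Its mean is at most $\zeta\lambda^{K-2}m^*q(u'(x),a)$. By (F1),
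$$\mathbb E\max_aN_x(a)\le\ln|\Sigma|+6s\zeta\lambda^{K-2}\frac{h^2}{JN}\le(1+24K^2)\frac{s\Lambda}{J}.\tag{5}$$
Sum (5) over $x$, add (4), and sum over the $J$ colors. Together with the term $K\Lambda|X|/J$, this proves (3).

The same bound holds for every pair of leaves. So with probability at least $0.98$, every labeling has at most $800K^4s\Lambda|X|$ stars with an agreeing pair. Any other star has at most one satisfied edge. Hence $\mathrm{val}(G')\le1/K+1600K^4s=2/K$. $\square$

### 4.3 FROM PLACED GAMES TO FLATS

The next lemma says that revealing a sparse random set of variables removes most local dependence.

**Lemma 12.** *Let $(Y_x)_{x\in\Omega}$ be finitely many finite-valued random variables. Let $Z\subseteq\Omega$ be independent of them and contain each index independently with probability $\theta\le1/2$. Fix $x$ and disjoint sets $Q_1,\dots,Q_{D'}\subseteq\Omega\setminus\{x\}$ of size at most $r$. Then*
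$$\frac1{D'}\sum_{i=1}^{D'}\mathbb E_Z\,I\big(Y_x;Y_{Q_i}\mid Y_{Z\setminus(Q_i\cup\{x\})}\big)\le\frac{H(Y_x)}{\sqrt{\theta^rD'}}$$
*(see Appendix A.2 for the proof).*

**Lemma 13.** *There is $c_0=c_0(\Delta)>0$ with the following property. Let $G$ be a $(D,\Delta,\Gamma)$-placed game with at least one edge, and let $R$ be a positive integer. Put*
$$B=\lceil\log|\Sigma|\rceil+1,\qquad r=2BR,\qquad g=\frac{c_0R}{\log(\Gamma r)},$$
*and assume $g\ge1$. One can sample a set $L$ of axis-parallel flats of dimension between $1$ and $\Delta$, together with an integer $k\ge2^r$. The running time and $k$ are at most $2^{D(\Gamma r)^{O(r)}}$. Each of the following holds with probability at least $0.9$.*

*(a) If $\mathrm{val}(G)=1$, then $k$ points pierce $L$.*

*(b) If all maps $\pi_e$ are bijections, then some measure of total mass at most $k$ gives every flat mass at least $1$.*

*(c) If $\mathrm{val}(G)<1/(2R^2)$, then no set of at most $gk$ points pierces $L$.*

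*Proof.* Discard isolated vertices. The degrees of the vertices at any one position then sum to at most $\Gamma$.

**A code.** Give each label $a$ a codeword $\mathrm{cw}(a)\subset[B]\times[R]$, the graph of a uniformly random function $[B]\to[R]$. We require that every $F\subseteq[B]\times[R]$ with $|F|\le BR/4$ contains the codewords of fewer than $R$ labels. By the AM–GM inequality, such an $F$ contains a given codeword with probability at most $4^{-B}$. So the requirement fails with probability at most $2^{BR}|\Sigma|^R4^{-BR}\le2^{-R}$. Fix a code that satisfies it. Exhaustive search is within the time bound.

**Construction.** Set
$$m=20Br,\qquad p=\frac1{20RB\Gamma m^\Delta},\qquad\theta=\frac1{10(2m)^\Delta}.$$
Choose $D'=(\Gamma r)^{O(r)}$ large enough that
$$r(2/p)^r\,(2m)^{\Delta(r+1)}\,\frac{\Gamma r}{\sqrt{\theta^rD'}}\le\frac1{10}.\tag{6}$$
Let $\Omega=(\mathbb Z_2\times\mathbb Z_m)^{D\times D'}$, identified with the grid $[2m]^{DD'}\subset\mathbb R^{DD'}$. The *position* of $x\in\Omega$ is the vector in $\{0,1\}^D$ whose $j$-th bit is the sum of the $\mathbb Z_2$-parts of $x_{j,1},\dots,x_{j,D'}$. Each position has $N_0=|\Omega|/2^D$ grid points.

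Let the endpoints of an edge $e=(u,v)$ differ on $J_e\subseteq[D]$. An *$e$-flat of index $i\in[D']$* is obtained from a grid point at the position of $u$ by freeing the coordinates $J_e\times\{i\}$. It contains $m^{|J_e|}$ grid points at the position of $u$, and equally many at that of $v$.

For every vertex $w$, every grid point $x$ at its position, and every $\alpha\in[B]\times[R]$, independently give $x$ the *mark* $(w,\alpha)$ with probability $p\deg(w)$. Put an $e$-flat into $L$ if, for every $a\in\Sigma$, it carries a mark in
$$\big(\{u\}\times\mathrm{cw}(a)\big)\cup\big(\{v\}\times\mathrm{cw}(\pi_e(a))\big).\tag{7}$$
Let $k_0=2pB|E|N_0$ and $k=\lceil10k_0\rceil$. Since $N_0\ge m^{D'}$, we have $k_0\ge2^r$.

**Parts (a) and (b).** Given a satisfying labeling $f$, choose all points with a mark $(w,\alpha)$ such that $\alpha\in\mathrm{cw}(f(w))$. They pierce $L$, and their expected number is at most $k_0$.

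For (b), give each mark $(w,\alpha)$ the mass $\Pr_a[\alpha\in\mathrm{cw}(a)]$, where $a\in\Sigma$ is uniform. Averaging condition (7) over $a$ shows that every flat has mass at least $1$. The expected total mass is $k_0$. Markov's inequality proves both parts.

**Part (c).** If a point has a coordinate outside $[2m]$, that coordinate is free in every flat of $L$ through it. So we may assume that a piercing set lies in $\Omega$. We may also restrict it to positions in the subcube of some edge, which leaves at most $2^\Delta|E|N_0\le2^\Delta k_0/p$ points. For small $c_0$ we have $gk\le Rk_0$, and the number of relevant sets of size at most $gk$ is at most
$$(e2^\Delta/p)^{gk}\le\exp(Rk_0/1280).$$
It therefore suffices to prove that each fixed such set $T$ satisfies
$$\Pr[T\text{ pierces }L]\le\exp(-Rk_0/640).\tag{8}$$

Suppose (8) fails. Let $Y=(Y_x)_{x\in\Omega}$ be the marks conditioned on $T$ piercing $L$. The relative entropy of $Y$ from the original product law is less than $Rk_0/640$. Draw $Z$ as in Lemma 12, and let $\nu$ be the law of $Y$ given $Z$ and $Y_Z$. For $x\notin Z$ at the position of $w$, define
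$$F_w(x)=\{\alpha:\nu[x\text{ has mark }(w,\alpha)]\le p\deg(w)/2\}.$$
For $x\in Z$, put $F_w(x)=\emptyset$.

A Bernoulli law with mean at most $q/2$ has relative entropy at least $q/8$ from the Bernoulli law with mean $q$. The chain rule and superadditivity against a product law thus give
$$\mathbb E\sum_{w,x}\frac{p\deg(w)}8|F_w(x)|\le\frac{Rk_0}{640}.\tag{9}$$

We now extract a labeling of $G$. Choose $i\in[D']$ uniformly. Choose uniform values for all coordinates $(j,i')$ with $i'\ne i$, and uniform $\omega_{j,0},\omega_{j,1}\in\mathbb Z_m$ for every $j$. For a vertex $w$ at position $y$, let $x(w)$ be the unique grid point at position $y$ that has the chosen coordinates and has $\mathbb Z_m$-part $\omega_{j,y_j}$ in each coordinate $(j,i)$. Give $w$ a uniform label whose codeword lies in $F_w(x(w))$, or an arbitrary label if there is none.

Take a uniform edge $e=(u,v)$. The points $x(u)$ and $x(v)$ lie on a uniform $e$-flat $\Phi$ of index $i$. Given $\Phi$, each is uniform among the grid points of $\Phi$ at its position. Each of the following four events has probability at most $1/10$.

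1. *$\Phi$ meets $T$.* A grid point lies on at most $\Gamma$ pairs $(e,\Phi)$ of a given index. So the probability is at most $|T|\Gamma m^\Delta/(|E|N_0)\le2RpB\Gamma m^\Delta=1/10$.

2. *$\Phi$ meets $Z$.* The probability is at most $\theta(2m)^\Delta$.

3. *$|F_u(x(u))|+|F_v(x(v))|>BR/4$.* By (9), this sum has mean at most $BR/40$.

4. *$\Phi$ avoids $Z$, and it contains a grid point $x$ at the position of $u$ or $v$ and a set $Q$ of fewer than $r$ other grid points with $I_\nu(Y_x;Y_Q)\ge(p/2)^r/r$.* Describe $Q$ by its offsets from $x$ in $(\mathbb Z_2\times\mathbb Z_m)^{J_e}$. For fixed $x$ and fixed offsets, the $D'$ indices give disjoint sets $Q$. A uniform such point $x$ of $\Phi$ is independent of $i$. A flat has at most $(2m)^{\Delta(r+1)}$ choices of point and offsets, and $H(Y_x)\le\Gamma r$. Lemma 12, Markov's inequality and (6) give the bound.

Suppose that events 1, 2 and 4 do not occur. For $w\in\{u,v\}$, call $(w,\alpha)$ *free* if $\alpha\notin F_w(x)$ for at least $r$ grid points $x\in\Phi$ at the position of $w$. We claim that for some label $a$, the set (7) contains no free pair.

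Otherwise, assign the at most $r$ free pairs to distinct points that witness their freeness. Consider the event that every assigned point carries its assigned mark. This event puts $\Phi$ into $L$ although $\Phi$ misses $T$, so it has $\nu$-probability zero. Under the product of the marginals of $\nu$ at these points, it has probability at least $(p/2)^r$. The relative entropy of the joint law from this product is therefore at least $(p/2)^r$. By the chain rule, that relative entropy is a sum of at most $r$ mutual informations of the form in event 4. This contradiction proves the claim.

Fix such a label $a$, depending only on $e$, $\Phi$ and the revealed data. Except with probability $2Br/m=1/10$,
$$\mathrm{cw}(a)\subseteq F_u(x(u))\qquad\text{and}\qquad\mathrm{cw}(\pi_e(a))\subseteq F_v(x(v)).$$
Overall, with probability at least $1/2$, these inclusions hold and event 3 does not occur. Both endpoints then choose among fewer than $R$ labels, so $e$ is satisfied with probability at least $1/R^2$. Hence $\mathrm{val}(G)\ge1/(2R^2)$, a contradiction. This proves (8). $\square$

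### 4.4 PROOFS OF THE LOWER BOUNDS

In all three proofs we take $K=5R^2$ and $s=1/(1600K^5)$, so that $2/K<1/(2R^2)$. We apply Lemma 11 and then Lemma 13.

*Proof of Theorem 2(a).* Let $R=\lceil(\log n_0)^{2a}\rceil$, and take the game of Theorem 10(a). By repeating all edges equally, we may assume $n_0\le N\le n_02^{O(\log^\beta n_0)}$. Use case (i) of Lemma 11 with $h=\lceil2N^{1-1/(2K)}\rceil$, $D=Kh$, and $S$ the set of unit vectors. Both $\Gamma$ and $r$ are $R^{O(1)}$. For sufficiently small $a$, we have $h\le N$ and
$$D(\Gamma r)^{O(r)}\le n_0\,2^{O(\log^\beta n_0)+R^{O(1)}-(\log n_0)/(10R^2)}=o(n_0).$$
Thus the reduction takes time $2^{o(n_0)}$, and $\log\log k\le\log n_0$. The gap is $g=\Omega(R/\log R)$, which exceeds $(\log\log k)^a$.

With probability at least $0.85$, a satisfiable formula yields lines that $k$ points pierce. With the same probability, an unsatisfiable formula yields lines that no $gk$ points pierce. Run the assumed algorithm a constant number of times and verify its output. This decides 3SAT with bounded error in time $2^{o(n_0)}$. $\square$

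*Proof of Theorem 2(b).* Let $R=\lceil(\log n_0)^{1-\gamma/2}\rceil$, $j=\lceil80c/\gamma\rceil$ and $\Delta=12j$. Apply Theorem 10(a) with soundness $s^{4/j}/4$, and repeat the game $j$ times. The result has soundness $s$ and $\log|\Sigma|=O(R^{\gamma/2})$. We may assume $n_0\le N\le n_0^{2j}$.

We use case (ii) of Lemma 11, which needs a Sidon set of size $K^2N\le n_0^{3j}$. Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $K^2N$ elements. The pairs $(x,x^3)$ form a Sidon set, because for $x\ne y$ the values $x+y$ and $x^3+y^3$ determine $xy$.

Split the bits of each pair into $\Delta$ nearly equal blocks, and replace each block by the unit vector indexed by its value. A linear map recovers the original pair, so the new vectors again form a Sidon set. They have weight $\Delta$ and dimension $D=\Theta(|\mathbb F|^{2/\Delta})=O(\sqrt{n_0})$. Let $S$ consist of $K^2N$ of them.

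Now $r=O((\log n_0)^{1-\gamma^2/4})$ and $\Gamma=(\log n_0)^{O(1)}$. Hence $D(\Gamma r)^{O(r)}\le n_0^{1/2+o(1)}$. The gap is $g=\Omega(R/\log\log n_0)$, which exceeds $(\log\log k)^{1-\gamma}$. We conclude as in part (a). $\square$

*Proof of Theorem 3.* Let $R$ be large, and take a prime $q\in[4s^{-2},8s^{-2}]$. Consider the complete bipartite game with $U=V=\Sigma=\mathbb F_q$ and $\pi_{uv}(a)=a+uv$. Under any labeling, two left vertices have at most one common neighbor along satisfied edges. By Cauchy–Schwarz, the value is at most $2q^{-1/2}\le s$.

Repeat every edge $2^R$ times. Use case (ii) of Lemma 11 with $\Delta=1$ and $S$ the set of unit vectors. All maps are bijections, so parts (b) and (c) of Lemma 13 hold together with positive probability. Here $D=2^{O(R)}$, $\Gamma=R^{O(1)}$ and $r=O(R\log R)$. Therefore $\log\log k=O(R\log^2R)$, while $g=\Omega(R/\log R)$. Since $k\ge2^r$ tends to infinity with $R$, the theorem follows. $\square$

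## 5 CONCLUSIONS

For a bounded number of missing entries, $O(k\log\log k)$ centers achieve nearly optimal cost in polynomial time, without predicted labels or stability assumptions. Under the randomized Exponential Time Hypothesis, no smaller power of $\log\log k$ works for all constant $\Delta$. For lines, we match the exponent only for the integrality gap, and the computational lower bound has a smaller exponent. Closing this gap remains open. Our algorithm is theoretical, and it is also open whether its guarantee can be achieved in near-linear time.

# A MISSING PROOFS

## A.1 PROOF OF LEMMA 4

*Proof.* Fix a nonempty cluster $P$ of an optimal solution, and let
$$f(c)=\Big(\frac1{|P|}\sum_{\ell\in P}\delta(\ell,c)^z\Big)^{1/z}.$$
This function is convex and $1$-Lipschitz. Let $[a_j,b_j]$ be the interval spanned by the values observed in coordinate $j$ within $P$, with $a_j=b_j=0$ if there are none. Moving a coordinate into its interval does not increase $f$. So $f$ has a minimizer $c^*$ in the product of these intervals. Put $\rho=f(c^*)$.

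Every flat of $P$ is within $n\rho$ of $c^*$, so $b_j-a_j\le2n\rho$. Some flat of $P$ is within $\rho$ of $c^*$. Fill each of its missing coordinates $j$ with the number nearest to $c_j^*$ among
$$a_j+\frac{i(b_j-a_j)}{2n\Delta},\qquad0\le i\le2n\Delta.$$
The resulting point $c_0$ satisfies $\|c_0-c^*\|\le2\rho$. Without knowing $P$, there are $(n\Delta)^{O(\Delta)}$ possibilities for $c_0$. If $\rho=0$, then $c_0=c^*$.

Otherwise $f(c_0)\in[\rho,3\rho]$, so $\max_{\ell\in P}\delta(\ell,c_0)\in[\rho,3n\rho]$. Hence one of the numbers $\varepsilon2^{-i}\delta(\ell,c_0)$, with $\ell\in L$ and $0\le i\le\log(6n)$, is a step length $\eta\in[\varepsilon\rho/2,\varepsilon\rho]$.

For $c\notin\ell$, let $u_\ell(c)$ be the unit vector pointing from the projection of $c$ on $\ell$ to $c$. Suppose $f(c)>(1+\varepsilon)\rho$. A subgradient of $f$ at $c$ is
$$\sum_{\ell\in P:\,c\notin\ell}\frac{\delta(\ell,c)^{z-1}}{|P|f(c)^{z-1}}\,u_\ell(c).$$
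Its coefficients are nonnegative and sum to at most $1$, by the power mean inequality. Its inner product with $c-c^*$ exceeds $\varepsilon\rho$. So some $\ell\in P$ satisfies $\langle u_\ell(c),c-c^*\rangle>\varepsilon\rho$. Replacing $c$ by $c-\eta u_\ell(c)$ decreases $\|c-c^*\|^2$ by at least
$$2\eta\varepsilon\rho-\eta^2\ge\tfrac34\varepsilon^2\rho^2.$$
Starting from $c_0$, at most $6/\varepsilon^2$ such steps reach a point with $f(c)\le(1+\varepsilon)\rho$.

Let $X$ contain the outcome for every choice of $c_0$, of $\eta$, and of a sequence of at most $6/\varepsilon^2$ flats of $L$. For each optimal cluster, $X$ then contains a center whose cost is within a factor $(1+\varepsilon)^z$ of the optimum. $\square$

## A.2 PROOF OF LEMMA 12

*Proof.* Define $\varphi(Z)=H(Y_x\mid Y_{Z\setminus\{x\}})$, which lies in $[0,H(Y_x)]$. For $Q\subseteq Q_i$, let $\psi_i(Q)=\mathbb E[\varphi\mid Z\cap Q_i=Q]$. The $i$-th summand in the lemma equals $m_i=\psi_i(\emptyset)-\psi_i(Q_i)$.

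The sets $Z\cap Q_i$ are independent. So the centered variables $\psi_i(Z\cap Q_i)$ are projections of $\varphi$ onto orthogonal subspaces, and
$$\sum_i\mathrm{Var}\,\psi_i\le\mathrm{Var}\,\varphi\le H(Y_x)^2/4.$$
Each of the events $Z\cap Q_i=\emptyset$ and $Z\cap Q_i=Q_i$ has probability at least $\theta^r$. Hence $\mathrm{Var}\,\psi_i\ge\theta^rm_i^2/2$, and so $\sum_im_i^2\le H(Y_x)^2\theta^{-r}$. The lemma follows from Cauchy–Schwarz. $\square$
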